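# Generalization in Graph Neural Networks: An Elementary Proof of the Spectral Bound on Graph Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ju, Li, Sharma, and Zhang (2023) bounded the test loss of a message-passing network using the spectral norm of its graph diffusion matrix. Their proof combines PAC-Bayesian analysis with uniform convergence of Hessians and several inductions on derivatives. We prove the same theorem from a Chernoff bound, a perturbation estimate, and one cover of the weights. The argument takes no derivatives, so it also applies to ReLU networks. For the standard diffusion matrices, it gives an explicit remainder that involves neither the graph nor the weight norms. Like the original remainder, this one depends on the size of the network. A separate short argument removes the parameter count.

## 1 Introduction

How much does the structure of its input graphs affect the number of examples that a graph neural network needs? Garg et al. [2] and Liao et al. [8] answered with bounds that grow as a power of the maximum degree. Ju et al. [4, Theorem 3.1] replaced the degree by the spectral norm of the diffusion matrix $P_G$. For graph convolutional networks this norm is one, whatever the degree.

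The proof in [4] adds Gaussian noise to the weights and expands the loss to second order. It then shows that the Hessian is Lipschitz in the weights, imports a uniform convergence result for Hessians [5], and estimates the trace layer by layer.

These steps can be avoided. The theorem compares the test loss with $1+\epsilon$ times the training loss. For a finite set of models, that comparison costs only the logarithm of the set's size divided by $\epsilon N$, where $N$ is the sample size. We therefore round the weights to relative precision of order $N^{-1/2}$. The rounding error is at most the theorem's main term, and the union bound over rounded models fits in its remainder.

**Our Contribution.**

- We prove the main theorem of [4] from first principles, assuming only Lipschitz continuity of the activations and the loss (Theorem 3.1). The entire proof is in Section 4.
- With a smooth loss, as assumed in [4], we also obtain a fully explicit bound with no parameter count (Theorem 4.4). The proof of Theorem 3.1 does not use this extension.

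## 2 Related Work

**Covering the Weights:** The closest method is that of Long and Sedghi [9]. They obtain bounds with a factor $1+\epsilon$ for convolutional networks by showing that the loss is Lipschitz in the parameters, building on Haussler [3] and Barron et al. [1]. Garg et al. [2] also cover weight matrices. The technique is thus classical. Our observation is that it yields the theorem of [4].

**Generalization in Graph Neural Networks:** Layerwise perturbation estimates appear in Neyshabur et al. [11] and, for graphs, in Liao et al. [8]. Sun and Lin [13] track embeddings in Frobenius norm and obtain margin bounds in terms of $\|P_G\|$ without smoothness. Our Lemma 4.2 is a variant of their estimate and of the first-derivative estimate in [4]. Yi [14] gives further margin bounds for convolutional models. These margin bounds control classification error, whereas [4] treats a general loss.

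**Smooth Losses:** Srebro et al. [12] showed that smooth nonnegative losses admit faster rates when the training loss is small. Zhou et al. [15] isolated the role of the Lipschitz constant of $\sqrt{\ell}$. Our extension combines that idea with PAC-Bayesian margin arguments [6, 11]. Lemire Paquin et al. [7] give a different derandomization, based on Jacobians and Hessians.

## 3 Spectral Generalization Bounds for Graph Neural Networks

We recall the model of [4], state the theorem, and compare it with the original.

### 3.1 Problem setup

An example $(X,G,y)$ consists of a graph $G$ on $n$ nodes, features $X\in\mathbb R^{n\times d_0}$, and a label $y$. The training set contains $N$ independent examples from a distribution $\mathcal D$. We write $\mathcal L(f)$ and $\hat{\mathcal L}(f)$ for the expectation and the training average of the loss $\ell(f(X,G),y)$. The norm $\|\cdot\|$ is spectral for matrices and Euclidean for vectors.

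**Message-passing neural networks.** Set $H^{(0)}=X$ and

$$
H^{(t)}=\phi_t\Big(XU^{(t)}+\rho_t\big(P_G\psi_t(H^{(t-1)})\big)W^{(t)}\Big)\quad(1\le t<l),\qquad
f(X,G)=\tfrac1n\mathbf 1_n^\top H^{(l-1)}W^{(l)}.
$$

Here $W^{(t)}\in\mathbb R^{d_{t-1}\times d_t}$ and $U^{(t)}\in\mathbb R^{d_0\times d_t}$. Given $s_t,r_t\ge1$, the class $\mathcal H$ consists of the models with

$$
\|W^{(t)}\|,\ \|U^{(t)}\|\le s_t,\qquad \|W^{(t)}\|_F,\ \|U^{(t)}\|_F\le s_tr_t .
$$

**Assumptions.** We keep the following part of the setting of [4].

- The activations act entrywise, vanish at zero, and are $\kappa$-Lipschitz, with $\kappa\ge1$.
- The loss $\ell(\cdot,y)$ is nonnegative and $\lambda$-Lipschitz, with $\lambda>0$.
- On the support of $\mathcal D$, the norms $\|X\|$ and $\|P_G\|$ are bounded, and models in $\mathcal H$ have loss at most $B$, with $B>0$.

**Notations.** Let $p$ be the number of weights. With maxima taken over the support of $\mathcal D$, put

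$$
\Lambda=l\,\kappa^{3(l-1)}\Big(\prod_{j=1}^l s_j\Big)\max_{(X,G,y)}\Big(\|X\|\max(1,\|P_G\|)^{l-1}\Big).
$$

### 3.2 Main results

**Theorem 3.1.** *Fix any $C>0$ and $\delta\in(0,1/2]$. With probability at least $1-\delta$, every $f\in\mathcal H$ and every $\epsilon\in(0,1]$ satisfy*

$$
\mathcal L(f)\le(1+\epsilon)\hat{\mathcal L}(f)
+\underbrace{\sum_{i=1}^l\sqrt{\frac{CBd_i\big(\max\|X\|^2\|P_G\|^{2(l-1)}\big)\,r_i^2\prod_{j=1}^l s_j^2}{N}}}_{T_C}
+O\Big(\frac{\log(1/\delta)}{N^{3/4}}\Big). \tag{1}
$$

*If $\|P_G\|\ge1$ on the support of $\mathcal D$, the last term can be replaced by*

$$
\frac{2B}{\epsilon N}\left(p\log\Big(1+6\lambda l\kappa^{3(l-1)}\sqrt{\tfrac{N}{CB}}\Big)+\log\frac1\delta\right). \tag{2}
$$

Choosing $C$ to be the constant of [4] gives their Theorem 3.1. The condition $\|P_G\|\ge1$ is needed only for (2). It holds for the adjacency matrix and its usual normalizations whenever $G$ has an edge or a self-loop.

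### 3.3 Comparison with prior art

| Result | Loss | Activations | Main tools |
|---|---|---|---|
| Ju et al. [4] | Lipschitz, with two Lipschitz derivatives | Lipschitz, with two Lipschitz derivatives | PAC-Bayes, Taylor expansion, Hessian continuity, Hessian concentration, trace estimates |
| Sun and Lin [13] | Margin loss | Lipschitz | PAC-Bayes, derandomization, perturbation estimate |
| Theorem 3.1 | Lipschitz | Lipschitz | Chernoff bound, perturbation estimate, one cover |

**The remainder.** In both papers, $O(\cdot)$ hides quantities independent of $N$ and $\delta$, including the network size and $\epsilon$. Specifically, the remainder in [4, Appendix A.1] contains $C_1\sum_i\sigma_i^3$. There $\sigma_i^2$ has order $1/(\epsilon\sqrt N)$ and $C_1=O(h^2\bar C)$, where $h$ is the width and $\bar C$ is a third-order Taylor constant of the network's loss. The remainder (2) also depends on the size and on $\epsilon$. However, it decays as $(\log N)/N$ and, given $B$, involves neither the graph, the features, nor the weight norms.

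**The constant.** That every $C>0$ works shows that the $N^{-1/2}$ term in (1) is asymptotically unnecessary when $\epsilon$ is fixed. This is consistent with the lower bound in [4, Section 3.4], which concerns $|\mathcal L-\hat{\mathcal L}|$ and has no slack $\epsilon\hat{\mathcal L}$.

## 4 Proof Techniques and Extensions

Part I treats a single model. Part II shows that nearby weights give nearby outputs. Rounding the weights then proves the theorem.

**Part I:** *A Chernoff bound for one model.*

**Lemma 4.1.** *Fix $f\in\mathcal H$ and $x>0$. With probability at least $1-e^{-x}$, all $\epsilon\in(0,1]$ satisfy $\mathcal L(f)\le(1+\epsilon)\hat{\mathcal L}(f)+2Bx/(\epsilon N)$.*

*Proof.* Let $Z\in[0,1]$ have mean $\mu$, and let $\hat\mu$ be the average of $N$ independent copies. For $\alpha>0$ we have $e^{-\alpha Z}\le1-(\alpha-\alpha^2/2)Z$. Independence and $1+v\le e^v$ give

$$
\mathbb E\exp\Big(\alpha N\big((1-\tfrac\alpha2)\mu-\hat\mu\big)\Big)\le1. \tag{3}
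$$

By Markov's inequality, $\mu-\hat\mu\le\alpha\mu/2+x/(\alpha N)$ with probability at least $1-e^{-x}$. Apply this with the nonrandom $\alpha$ that minimizes the right side (the case $\mu=0$ is trivial). On the resulting event, the inequality holds for all $\alpha>0$. Now take $Z=\ell(f(X,G),y)/B$ and $\alpha=\epsilon$, and use $(1-\epsilon/2)^{-1}\le1+\epsilon\le2$. ∎

**Part II:** *Stability under a change of weights.*

**Lemma 4.2.** *Suppose the weights of $f,\tilde f\in\mathcal H$ differ in each layer $t$ by matrices $\Delta W^{(t)},\Delta U^{(t)}$ of spectral norm at most $\eta_ts_t$. Then, on the support of $\mathcal D$,*

$$
\|\tilde f(X,G)-f(X,G)\|\le\Lambda\sum_{t=1}^l\eta_t .
$$

*Proof.* Put $g=\kappa^3\max(1,\|P_G\|)$, $a_t=\|X\|_F\,g^ts_1\cdots s_t$, and $M_t(H)=\rho_t(P_G\psi_t(H))$. Multiplying by a matrix $A$, on either side, increases the Frobenius norm by a factor of at most $\|A\|$. Hence $\kappa M_t$ is $g$-Lipschitz in Frobenius norm, and it vanishes at zero. Also, $gs_ta_{t-1}=a_t$ and $\kappa s_t\|X\|_F\le a_t$.

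It follows that $\|\tilde H^{(t)}\|_F\le a_t+gs_t\|\tilde H^{(t-1)}\|_F$. By induction,

$$
\|\tilde H^{(t)}\|_F\le(t+1)a_t\qquad(0\le t<l). \tag{4}
$$

Let $e_t=\|\tilde H^{(t)}-H^{(t)}\|_F$, so that $e_0=0$. Subtracting the two layer equations and using (4),

$$
\begin{aligned}
e_t&\le\kappa\|X\Delta U^{(t)}\|_F+\kappa\|M_t(\tilde H^{(t-1)})\Delta W^{(t)}\|_F+gs_te_{t-1}\\
&\le(1+t)\eta_ta_t+gs_te_{t-1}.
\end{aligned}\tag{5}
$$

Thus $e_t\le la_t\sum_{j\le t}\eta_j$ for $t<l$. At the last layer,

$$
\sqrt n\,\|\tilde f(X,G)-f(X,G)\|\le\|\tilde H^{(l-1)}\Delta W^{(l)}\|_F+s_le_{l-1}\le ls_la_{l-1}\sum_{t=1}^l\eta_t. \tag{6}
$$

Since $X$ has $n$ rows, $\|X\|_F\le\sqrt n\|X\|$, so $ls_la_{l-1}\le\sqrt n\Lambda$. ∎

**Proof of Theorem 3.1.** Fix $\eta>0$. Consider a weight matrix of layer $t$ with $k$ entries. Among its admissible values, choose a maximal set whose pairwise Frobenius distances exceed $\eta s_tr_t$. The balls of radius $\eta s_tr_t/2$ around these points are disjoint and lie in a ball of radius $(1+\eta/2)s_tr_t$. Comparing volumes, there are at most $(1+2/\eta)^k$ points.

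The product of these sets is a family $\mathcal N\subseteq\mathcal H$ of at most $(1+2/\eta)^p$ models. By maximality, each $f\in\mathcal H$ has a neighbor $\tilde f\in\mathcal N$ to which Lemma 4.2 applies with $\eta_t=\eta r_t$. Their losses differ by at most $\lambda\Lambda\eta\sum_tr_t$ on every example.

Apply Lemma 4.1 to each member of $\mathcal N$ with $x=\log(|\mathcal N|/\delta)$, and take a union bound. Replacing $\tilde f$ by $f$ on both sides costs at most $2+\epsilon\le3$ times the loss difference. So with probability at least $1-\delta$, all $f\in\mathcal H$ and $\epsilon\in(0,1]$ satisfy

$$
\mathcal L(f)\le(1+\epsilon)\hat{\mathcal L}(f)+3\lambda\Lambda\eta\sum_{t=1}^lr_t+\frac{2B}{\epsilon N}\Big(p\log\big(1+\tfrac2\eta\big)+\log\tfrac1\delta\Big). \tag{7}
$$

If $\|P_G\|\ge1$ on the support, take $\eta=\sqrt{CB/N}\big/(3\lambda l\kappa^{3(l-1)})$. The middle term is then at most $T_C$, and the last term is (2), which is $O(N^{-3/4}\log(1/\delta))$. For arbitrary $P_G$, take $\eta=1/N$. Both terms are then $O(N^{-3/4}\log(1/\delta))$, and (1) follows. ∎

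**Remark 4.3.** Two conventions of [4] are also covered.

- Parts of its appendix place $W^{(t)}$ inside $\rho_t$. Inequalities (4)–(6) hold for that model with $M_t(H)=\kappa P_G\psi_t(H)$, so all our results apply to it.
- We use $\delta\le1/2$ only to absorb $N^{-3/4}$ into $N^{-3/4}\log(1/\delta)$, as [4] does implicitly. Inequality (7) holds for all $\delta\in(0,1)$. So does (1) when $T_C>0$: with $\eta=1/N$ and $N$ large, the error terms in (7) that do not involve $\delta$ sum to less than $T_C$.

### 4.1 Extensions

**Removing the parameter count.** The remainder (2) is useful only when $N$ exceeds $p$. With one more hypothesis of [4], namely smoothness of the loss, a power of the main term can take its place.

**Theorem 4.4.** *Suppose also that $\nabla\ell(\cdot,y)$ is $\beta$-Lipschitz for every $y$, with $\beta>0$, and put*

$$
T=\Lambda\sqrt{\frac{\beta lB}{N}}\sum_{i=1}^lr_i\sqrt{d_i}.
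$$

*Fix $\epsilon\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal H$ satisfies*

$$
\mathcal L(f)\le(1+\epsilon)\hat{\mathcal L}(f)+12\Big(\frac8\epsilon\Big)^{9/4}\frac{T^{3/2}}{\sqrt B}+\frac{8B\log(1/\delta)}{\epsilon N}. \tag{8}
$$

When $\|P_G\|\ge1$, the quantity $T$ is exactly the main term $T_C$ with $C=\beta l^3\kappa^{6(l-1)}$. The middle term of (8) has three consequences.

- It has order $N^{-3/4}$, which gives (1) again for each fixed $\epsilon$, with no parameter count in the hidden constant.
- It is at most $T$ once $T/B\le(\epsilon/8)^{9/2}/144$. The only remainder is then $8B\log(1/\delta)/(\epsilon N)$.
- For every $N$, it may be replaced by $120\,\epsilon^{-3/2}T$. This follows from $\mathcal L(f)\le B$ and $\min(v,B)\le v^{2/3}B^{1/3}$.

The proof, in Appendix A, writes the loss as the probability of exceeding a random threshold and injects less noise when the threshold is low.

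## 5 Conclusion

The spectral bound of Ju et al. follows from rounding the weights. The graph enters only through the inequality $\|P_GH\|_F\le\|P_G\|\|H\|_F$. Our argument concerns their worst-case theorem and does not bear on the empirical value of Hessian measurements. It would be interesting to find an equally short proof of a bound with $\epsilon=0$, the same main term, and a remainder depending only on $B$, $N$, and $\delta$. Neither [4] nor this paper gives such a bound.

## A Proof of the Extension (Theorem 4.4)

If $T=0$, then $X=0$ on the support, all models agree, and Lemma 4.1 suffices. Assume from now on that $T>0$.

### A.1 Stability under Gaussian noise

For arbitrary weights $w\in\mathbb R^p$, let $\bar f_w$ be the network in which each $H^{(t)}$, $1\le t<l$, is projected onto the Frobenius ball of radius $(t+1)a_t$ before being passed on. By (4), this changes no model in $\mathcal H$. For an example $z=(X,G,y)$, define

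$$
u_w(z)=\sqrt{\ell(\bar f_w(X,G),y)/B}.
$$

Let $c_t=r_t\sqrt{d_t}$ and $S=\sum_tc_t$. Let $\xi\in\mathbb R^p$ have independent centered Gaussian entries, with variance $s_t^2c_t/(Sd_t)$ in layer $t$.

**Proposition A.1.** *Let $\theta$ be the weights of a model in $\mathcal H$. For every $\sigma>0$ and every $z$ in the support of $\mathcal D$,*

$$
\mathbb E_\xi\big|u_{\theta+\sigma\xi}(z)-u_\theta(z)\big|^6\le2\big(\beta l\Lambda^2\sigma^2/B\big)^3 .
$$

*Proof.* Let $\Delta$ be a layer-$t$ matrix of $\sigma\xi$, and let $A$ be a fixed matrix. The entries of $A\Delta$ are centered Gaussians whose variances sum to $\sigma^2s_t^2(c_t/S)\|A\|_F^2$. A standard Gaussian has sixth moment $15$. The triangle inequality in $L^3$, applied to the squared entries, therefore gives

$$
\big(\mathbb E\|A\Delta\|_F^6\big)^{1/6}\le\eta_ts_t\|A\|_F,\qquad \eta_t=15^{1/6}\sigma\sqrt{c_t/S}. \tag{9}
$$

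Now follow the proof of Lemma 4.2 with $\tilde f=\bar f_{\theta+\sigma\xi}$. The projections enforce (4). They are nonexpansive and fix $H^{(t)}$, so the first inequalities in (5) and (6) hold for every value of the noise. Since $\tilde H^{(t-1)}$ is independent of the noise in layer $t$, we may condition on it and apply (9). The second inequalities in (5) and (6) then hold with each random quantity replaced by its $L^6$ norm. By Cauchy–Schwarz,

$$
\big(\mathbb E\|\bar f_{\theta+\sigma\xi}(X,G)-\bar f_\theta(X,G)\|^6\big)^{1/6}\le\Lambda\sum_t\eta_t\le15^{1/6}\sqrt l\,\Lambda\sigma .
$$

Finally, fix the label. Smoothness and nonnegativity give

$$
0\le\ell\big(v-\nabla\ell(v)/\beta\big)\le\ell(v)-\|\nabla\ell(v)\|^2/(2\beta).
$$

Hence $\sqrt{\ell+c}$ has gradient norm at most $\sqrt{\beta/2}$ for every $c>0$. Letting $c\downarrow0$ shows that $\sqrt{\ell/B}$ is $\sqrt{\beta/(2B)}$-Lipschitz. The claim follows because $15/8\le2$. ∎

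### A.2 Averaging over a threshold

Set

$$
\gamma=\epsilon/8,\qquad m=T/B,\qquad \tau=\tfrac12\gamma^{5/4}m^{1/2},\qquad \omega=\gamma^{-9/4}m^{3/2}.
$$

For $b\in(0,1)$, define $\sigma_b>0$ by $\beta l\Lambda^2\sigma_b^2/B=\tau b^{3/4}$. Let $Q_\theta$ be the law of $(b,w)=(b,\theta+\sigma_b\xi)$, where $b$ is uniform on $(0,1)$ and independent of $\xi$. For a model in $\mathcal H$ with weights $\theta$, put

$$
q_\theta(z)=\Pr_{Q_\theta}\big[u_w(z)>\sqrt b\,\big].
$$

**Step 1: $q_\theta$ approximates the loss.** By Proposition A.1 and Markov's inequality, the event $|u_w(z)-u_\theta(z)|>\gamma\sqrt b$ has $Q_\theta$-probability at most

$$
\int_0^1\frac{2\tau^3b^{9/4}}{\gamma^6b^3}\,db=\frac{8\tau^3}{\gamma^6}=\omega .
$$

Outside this event, $u_\theta>(1+\gamma)\sqrt b$ implies $u_w>\sqrt b$, which in turn implies $u_\theta>(1-\gamma)\sqrt b$. Since $u_\theta\le1$ and $b$ is uniform,

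$$
\frac{u_\theta(z)^2}{(1+\gamma)^2}-\omega\le q_\theta(z)\le\frac{u_\theta(z)^2}{(1-\gamma)^2}+\omega. \tag{10}
$$

**Step 2: $q_\theta$ generalizes.** Given $b$, the laws $Q_\theta$ and $Q_0$ are Gaussians with the same covariance. The squared weights of layer $t$ sum to at most $2s_t^2r_t^2$. The conditional KL divergence is therefore at most

$$
\sum_t\frac{r_t^2Sd_t}{\sigma_b^2c_t}=\frac{S^2}{\sigma_b^2}=\frac{Nm^2}{\tau b^{3/4}}.
$$

Integrating over $b$ gives $\mathrm{KL}(Q_\theta\|Q_0)\le4Nm^2/\tau=8\gamma N\omega$.

We now carry out the usual PAC-Bayesian change of measure (cf. [10]). Let $\mu(b,w)$ and $\hat\mu(b,w)$ be the population and training means of $\mathbf 1[u_w(z)>\sqrt b]$, and let $\Phi=2\gamma N((1-\gamma)\mu-\hat\mu)$. The law $Q_0$ does not depend on the sample. By (3) with $\alpha=2\gamma$, Fubini's theorem, and Markov's inequality, $\mathbb E_{Q_0}e^\Phi\le1/\delta$ with probability at least $1-\delta$.

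Jensen's inequality gives $\mathbb E_{Q_\theta}\Phi\le\mathrm{KL}(Q_\theta\|Q_0)+\log\mathbb E_{Q_0}e^\Phi$. On this one event, every model in $\mathcal H$ therefore satisfies

$$
(1-\gamma)\,\mathbb E_{z\sim\mathcal D}\,q_\theta(z)\le\frac1N\sum_{j=1}^Nq_\theta(z_j)+4\omega+\frac{\log(1/\delta)}{2\gamma N}, \tag{11}
$$

where $z_1,\dots,z_N$ are the training examples.

**Step 3: Combining the estimates.** Substituting (10) into (11) yields

$$
\mathcal L(f)\le\frac{(1+\gamma)^2}{(1-\gamma)^3}\,\hat{\mathcal L}(f)+\frac{(1+\gamma)^2}{1-\gamma}\,B\Big(6\omega+\frac{\log(1/\delta)}{2\gamma N}\Big).
$$

The function $(1+\gamma)^2/(1-\gamma)^3$ is convex on $[0,1/8]$, with endpoint values $1$ and $648/343<2$. It is thus at most $1+8\gamma=1+\epsilon$. The second prefactor is smaller, so it is at most $2$. Inserting the values of $\gamma$ and $\omega$ gives (8). ∎
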